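# Optimal Response Time Tails for Non-Preemptive Scheduling without a Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nudge\*$(M)$ and its multi-type extension $\gamma$-CounterBoost reduce the response time tail of First-Come-First-Served (FCFS) scheduling in the light-tailed M/G/1 queue without using arrival times. They are known to be tail optimal in families of algorithms that inspect a finite window of job types. In this paper we determine the optimum over all non-preemptive, work conserving algorithms that observe only job types and the order of arrivals and departures. We assume finitely many types and class-I job sizes with densities.

We prove that the smallest achievable probability of a response time above $t$, divided by that of FCFS, converges to a constant $\Gamma$. Here the algorithm may depend on $t$. The constant is the limit of explicit $n$-step control problems, with error $O(\log n/n)$. It is approached by the Metronome algorithm, which chooses the jobs it serves so that their departures time the new arrivals. For phase-type sizes we give a closed form lower bound on $\Gamma$, which is exact if one type is exponential with a rate at least that of every phase. For exponential sizes that satisfy explicit inequalities, we show that the dependence on $t$ cannot be avoided.

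## 1. Introduction

A scheduler can only act on what it observes. In a single server queue with several job types there are three natural levels of information:

- the types of the jobs, in order of arrival;
- in addition, the way in which arrivals and departures interleave, or equivalently the queue length found by each arrival;
- in addition, the arrival times.

Only the third level requires a clock. This paper asks how small the probability $P[R>t]$ of a long response time can be made at the second level.

For class-I job sizes, FCFS satisfies $P[R_{FCFS}>t]\sim c_{FCFS}e^{-\theta t}$, and no algorithm has a higher decay rate (Boxma and Zwart 2007). Grosof et al. (2021) showed that the prefactor can be lowered, and Van Houdt (2022) did so using job types only. The gain of an algorithm $A$ is measured by the asymptotic tail improvement ratio (ATIR), the limit of $1-P[R_A>t]/P[R_{FCFS}>t]$.

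The closest earlier results concern the first level. Charlet and Van Houdt (2024) proved that Nudge\*$(M)$, with the right $M$, has the highest ATIR in a family $\mathcal F$ of two-type algorithms whose decisions depend on a finite window of types. Charlet and Van Houdt (2026) extended this to $d$ types: $\gamma$-CounterBoost is optimal among Contextual CounterBoost algorithms, a larger family that again uses a finite window.

At the third level, Yu and Scully (2024) introduced $\gamma$-Boost and proved it tail optimal when sizes are known. They also showed that its type-based version improves on Nudge\*$(M)$. Harlev et al. (2025) treat unknown sizes, again using arrival times.

The second level has a feature that the other two lack. Departures tell the scheduler something about the time between two arrivals, and how much they tell depends on which jobs are being served. The scheduler therefore controls the quality of its own information.

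Let $\mathcal C$ be the family of all non-preemptive, work conserving algorithms at the second level. For finitely many types and class-I sizes with densities, our contributions are as follows.

1. We prove that $\inf_{A\in\mathcal C}P[R_A>t]/P[R_{FCFS}>t]$ converges and identify its limit $\Gamma$ (Theorem 1). In particular, no algorithm in $\mathcal C$ has an ATIR above $1-\Gamma$, whatever its memory or randomization.
2. We introduce Metronome$(t,n)$, which is tuned to the threshold $t$ and asymptotically comes within $O(\log n/n)$ of $\Gamma$. A single algorithm attains $\Gamma$ along a sequence of thresholds (Corollary 1).
3. For phase-type sizes we bound $\Gamma$ from below in closed form. The bound is exact when one type is exponential and at least as fast as every phase (Theorem 2).
4. For exponential sizes that satisfy explicit inequalities, no algorithm is strongly tail optimal within $\mathcal C$ (Theorem 3). This contrasts with the two families above.

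Two ideas are borrowed. The index by which we sort jobs is the negatively discounted batch index of Yu and Scully (2024), with a conditional expectation in place of the arrival time. Integrating a work inequality over index levels is familiar from the analysis of the Gittins policy (Scully et al. 2020).

Section 2 presents the model and the Metronome algorithm. Section 3 analyzes one block of services and Section 4 proves optimality. Section 5 treats phase-type sizes, Section 6 the dependence on $t$, and Section 7 concludes. Lemmas 1 to 4 are proved in the E-companion at the end.

## 2. Model and Algorithms

Jobs arrive according to a Poisson process with rate $\lambda<1$. Each job is independently of type $i\in\{1,\dots,d\}$ with probability $p_i>0$. A type-$i$ size has a density $f_i$ and Laplace transform $\tilde S_i$.

The size $X$ of a random job has mean one and is class-I. We only use the following consequence: there is a $\theta>0$ with $\lambda(E[e^{\theta X}]-1)=\theta$, and $E[e^{\theta'X}]<\infty$ for some $\theta'>\theta$. The stationary workload then exceeds $v$ with probability at most $e^{-\theta v}$, and $P[R_{FCFS}>t]\sim c_{FCFS}e^{-\theta t}$ with $c_{FCFS}>0$ (Asmussen 2003, Chapter XIII).

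Put
$$m_i=\tilde S_i(-\theta),\qquad m=\sum_ip_im_i=1+\theta/\lambda,\qquad \kappa_i=1-1/m_i,$$
and label the types so that $\kappa_1\le\dots\le\kappa_d$. We write $m(k)$ and $\kappa(k)$ for the values belonging to the type of job $k$.

The *record* is the ordered list of arrivals, with their types, and departures. It contains no times. An algorithm belongs to $\mathcal C$ if it is non-preemptive and work conserving, and selects each job using only the record of the current busy period and coin flips. Records of earlier busy periods are independent of the current input and act as coin flips. Hence $\mathcal C$ covers $\mathcal F$ and all Contextual CounterBoost algorithms.

A job is *late* if its response time exceeds $t$. Let $L_A(t)$ be the expected number of late jobs in a busy period, so that $P[R_A>t]=(1-\lambda)L_A(t)$.

Number the jobs from the start of a busy period, with sizes $X_k$ and arrival times $a_k$, where $a_1=0$. Let $Z(\tau)$ be the work that arrives in $[0,\tau]$, minus $\tau$. While the busy period lasts, $Z(\tau)$ is the workload and $V_k=Z(a_k)$ is the response time of job $k$ under FCFS.

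Under the *tilted* measure $\hat P$, type-$i$ jobs arrive at rate $\lambda p_im_i$, so the total rate is $\lambda+\theta$. Their sizes have density $e^{\theta x}f_i(x)/m_i$. The type and size of job 1 are tilted as well. On the input up to a finite stopping time $\tau$,
$$d\hat P=m^{-1}e^{\theta Z(\tau)}\,dP. \tag{1}$$
The tilted drift $\Delta=\hat E[X]-1/(\lambda+\theta)$ of $V_k$ is positive.

Positive constants $c$ and $C$ depend only on the model and may change from line to line, while $C_n$ may also depend on $n$. Terms $o(\cdot)$ refer to $t\to\infty$ with $n$ fixed, and are uniform over $\mathcal C$.

**The block problem.** Fix $n\ge2$. A server with an unlimited supply of jobs performs $n$ consecutive services, from time $0$ to time $T$. A *rule* chooses the type $i_s$ of service $s$ from the record so far. Meanwhile $N$ new jobs arrive, at times $b_1<\dots<b_N$. With $b_0=0$, define
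$$B=\prod_{s=1}^n m_{i_s}^{-1},\qquad w_k=E[e^{\theta(T-b_k)}\mid\text{record}],\quad 0\le k\le N.$$

These weights are explicit. Let $U_{\ell:r}$ be the $\ell$-th smallest of $r$ independent uniforms on $[0,1]$, with $U_{0:r}=0$. For an independent type-$i$ size $X$, put
$$g_i(r,\ell)=\frac{E[e^{\theta X(1-U_{\ell:r})}X^re^{-\lambda X}]}{E[X^re^{-\lambda X}]}.$$
Given the record, the services are independent. So if job $k$ is the $\ell$-th of the $N_s$ arrivals during service $s$, then $w_k=g_{i_s}(N_s,\ell)\prod_{s'>s}g_{i_{s'}}(N_{s'},0)$.

The *cost* of an order $\preceq$ of the new jobs is $\sum_{k=1}^Nw_k\prod_{j\preceq k}m(j)$. Call $w_k/\kappa(k)$ the *index* of job $k$. Let $H_y$ be the set of new jobs with index above $y$, and let $\Pi(y)=\prod_{k\in H_y}m(k)$. For every order,
$$\sum_{k\in H_y}\kappa(k)\prod_{j\preceq k}m(j)\ \ge\ \Pi(y)-1, \tag{2}$$
because the sum telescopes once the factors with $j\notin H_y$ are dropped. The left side integrates over $y>0$ to the cost. Equality holds for all $y$ if the jobs are sorted by decreasing index, so this order has minimal cost. We define
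$$J=E\Big[B\int_0^\infty(\Pi(y)-1)\,dy\Big],\qquad \Gamma_n=\inf_{\text{rules}}\frac{J}{\hat E[N]}, \tag{3}$$
where both service times and arrivals are tilted in $\hat E[N]$.

Let $P_k$ be the law under which all service times are tilted, but arrivals only up to and including the $k$-th. On $\{N\ge k\}$ its density is $Be^{\theta T}\cdot e^{-\theta b_k}\prod_{j\le k}m(j)$. Hence, for any event $D\subset\{N\ge k\}$ determined by the record,
$$E\Big[Bw_k\prod_{j\le k}m(j);\,D\Big]=P_k[D]. \tag{4}$$
Since $P_k[N\ge k]=\hat P[N\ge k]$, keeping the arrival order would give $\hat E[N]$ in place of $J$. Thus $\Gamma_n\le1$.

**The Metronome$(t,n)$ algorithm.** Put $k^*=t/\Delta$ and fix $\beta<1$ with $\beta\hat E[X]>1/(\lambda+\theta)$. For any algorithm, split the services of a busy period into consecutive *blocks* of $n$. A block is *eligible* if, when it starts, the number of arrivals so far is within $t^{3/4}$ of $k^*$ and at least $t^{7/8}$ jobs are present.

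The *reserve* consists of the jobs with numbers in $(\beta k^*,\beta k^*+t^{7/8}]$. An eligible block is *active* if it starts with at least $n$ reserve jobs of each type waiting. Metronome fixes a rule with $J/\hat E[N]\le\Gamma_n+1/n$ and operates as follows.

- Arrivals join the back of the queue. Outside active blocks the head of the queue is served.
- In an active block it serves reserve jobs of the types requested by the rule.
- At the end of an active block with $N\le n^2$ arrivals, it sorts these $N$ jobs among themselves by decreasing index.

This algorithm belongs to $\mathcal C$.

## 3. Analysis of a Single Block

In this section we relate the late jobs of an arbitrary algorithm in $\mathcal C$ to the block problem. The first lemma shows that two truncations change $J$ very little.

**Lemma 1.** *Every rule satisfies $\hat E[N]\ge cn$ and*
$$E\Big[B\sum_{k=1}^Nw_k\prod_{j\le k}m(j);\,N>n^2\Big]\le C,\qquad E\Big[B\int_{w_0/n^3}^\infty(\Pi(y)-1)\,dy\Big]\le C\log n.$$

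The proof is in Section EC.1. The next lemma, proved in Section EC.2, locates the jobs that matter.

**Lemma 2.** *For any $A\in\mathcal C$, the expected number of jobs in a busy period that have $V_k>t$ and arrive outside eligible blocks is $o(e^{-\theta t})$. For Metronome$(t,n)$ the same holds with active in place of eligible, and the expected number of late jobs with number at most $\beta k^*+t^{7/8}$ is $o(e^{-\theta t})$.*

Now fix $A\in\mathcal C$ and an eligible block. Let $\mathcal H$ consist of the record up to the start of the block and all coin flips. Given $\mathcal H$, the algorithm induces a rule. We use the notation of the block problem for this rule, and measure time from the start of the block. The jobs present at the start are *old*. The *new* jobs are numbered $1,\dots,N$, and $V_k$ again denotes the FCFS response time of job $k$. The algorithm may serve new jobs within the block.

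Given $\mathcal H$, the sizes of the old jobs are independent and have their original distributions. We may therefore draw for each type a list of independent *entries*, one per old job of that type, and assign the $s$-th entry to the $s$-th such job that is served. An entry consists of a size and the arrivals during a service of that length.

The first $n$ entries of each list are *shallow* and the others are *deep*. The block uses no deep entries. Let $Z$ be the total size of all entries and $Y$ that of the deep ones, and put
$$M_0=E[e^{\theta(Z-Y)}\mid\mathcal H],\qquad q=M_0\,P[Y>t\mid\mathcal H].$$

Take the old and new jobs that remain at time $T$ and serve them back to back, in the order in which $A$ serves them. In this compressed schedule let $T+Y+e_k$ be the completion time of new job $k$, and $T+Y+e_0$ that of the last old job. Put $\xi_k=T-b_k+e_k$. The true response time of each of these jobs is at least $Y+\xi_k$.

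The next lemma says that a shift of the response time acts as an exponential factor, although $A$ chooses the shift adaptively. It is here that we use the absence of a clock.

**Lemma 3.** *For large $t$, the following hold up to an error of at most $C_nt^{-7/8}e^{-\theta t}E[e^{\theta Z}\mid\mathcal H]$.*

*(a) If $D\subset\{N\le n^2\}$ is determined by the record of the block and $\xi_k$ is defined on $D$, then*
$$P[Y+\xi_k>t,\,D\mid\mathcal H]\approx E[w_ke^{\theta e_k};\,Y>t,\,D\mid\mathcal H].$$

*(b) If the events $D_k\subset\{N\ge k\}$ are determined by the record of the block, then*
$$\sum_kP[V_k>t,\,D_k\mid\mathcal H]\approx\sum_kP[Y>t\mid\mathcal H]\,E[e^{\theta(V_k-Y)};D_k\mid\mathcal H].$$
*The $k$-th term on the right equals $q\hat P[D_k]$ if $D_k$ is determined by the record up to the $k$-th arrival.*

*The sum of the error bounds over all eligible blocks has expectation $o(e^{-\theta t})$.*

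The idea is that many deep jobs are served without any arrival. Their sizes can be varied without changing the record, and hence without changing any decision. Section EC.3 gives the proof.

Lemmas 2 and 3(b) yield, for every $A\in\mathcal C$,
$$L_{FCFS}(t)=E\Big[\sum_{\text{eligible blocks}}q\,\hat E[N]\Big]+o(e^{-\theta t}). \tag{5}$$

Finally, an algorithm might give up on one job in order to help many blocks. The following lemma, proved in Section EC.4, limits the benefit. Using the numbering of the busy period, call job $k$ *high* if $V_k+X_{k+1}+\dots+X_{k+n^2}>t$.

**Lemma 4.** *Let $K$ be the number of high jobs in a busy period. For any $A\in\mathcal C$,*
$$E[K;\ \text{some job of the busy period is late}]\le Cn^2L_A(t)+e^{-\theta t}.$$

## 4. Optimality of Metronome within the Family $\mathcal C$

Optimality is established in two steps. We first bound the tail of Metronome from above, and then bound the tail of every algorithm in $\mathcal C$ from below.

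**Lemma 5.** *For $A=$ Metronome$(t,n)$ we have $L_A(t)\le(\Gamma_n+C/n)L_{FCFS}(t)+o(e^{-\theta t})$.*

*Proof.* Consider a job beyond the reserve that does not arrive in an active block. It is preceded by the same jobs as under FCFS, so its response time is $V_k$. By Lemma 2 we therefore only need to count the new jobs of active blocks.

Such a job has response time exactly $Y+\xi_k$. Here $e_k$ is the total size of the unused shallow entries and of the new jobs $j\preceq k$. Given the record, $e_k$ is independent of $Y$ and of $T-b_k$, and $e^{\theta e_k}$ has mean $M_0B\prod_{j\preceq k}m(j)$.

Apply Lemma 3(a) on $\{N\le n^2\}$, and Lemma 3(b) on $\{N>n^2\}$, where $Y+\xi_k=V_k$. By Lemma 1, the expected number of late new jobs is, up to the error terms, at most
$$q(J+C)\le(\Gamma_n+C/n)\,q\,\hat E[N].$$
Summing over the blocks and using (5) completes the proof. ∎

**Lemma 6.** *For every $A\in\mathcal C$,*
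$$(1+C/n)L_A(t)\ge E\Big[\sum_{\text{eligible blocks}}q\,(J-C\log n)\Big]-n^{-3}e^{-\theta t}-o(e^{-\theta t}). \tag{6}$$

*Proof.* Fix an eligible block and let $\mathcal W$ be the set of new jobs still waiting at time $T$. For $y>0$, let $Q_y$ be the total size of the unused shallow entries and the jobs in $H_y\cap\mathcal W$.

Measure time in the compressed schedule from $T+Y$. The remaining old jobs and the jobs in $H_y\cap\mathcal W$ occupy disjoint intervals of $[-Y,\infty)$ with total length $Y+Q_y$. The integral of the increasing function $\theta e^{\theta u}$ over these intervals is at least $e^{\theta Q_y}-e^{-\theta Y}$. The old jobs lie in $[-Y,e_0]$, so
$$e^{\theta e_0}+\sum_{k\in H_y\cap\mathcal W}\big(e^{\theta e_k}-e^{\theta(e_k-X_k)}\big)\ge e^{\theta Q_y}. \tag{7}$$

Condition on $\mathcal H$ and the record of the block, and let $E_k$ be the conditional mean of $e^{\theta e_k}1(Y>t)$. For $k\in\mathcal W$, the size $X_k$ is independent of $(Y,e_k-X_k)$, because it affects nothing before job $k$ starts. After multiplication by $1(Y>t)$, the $k$-th term in (7) thus has mean $\kappa(k)E_k$.

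Further, $Q_y$ is independent of $Y$. The mean of $e^{\theta Q_y}$ is $M_0B$ times the product of $m(k)$ over the new jobs that were served in the block or lie in $H_y\cap\mathcal W$. This is at least $M_0B\,\Pi(y)$. Therefore
$$E_0+\sum_{k\in H_y\cap\mathcal W}\kappa(k)E_k\ge qB\,\Pi(y).$$
Integrating over $0<y<w_0/n^3$ gives
$$n^{-3}w_0E_0+\sum_{k\in\mathcal W}w_kE_k\ge qB\int_0^{w_0/n^3}(\Pi(y)-1)\,dy. \tag{8}$$

Take the expectation of (8) on $\{1\le N\le n^2\}$, given $\mathcal H$. By (2) and Lemma 1, the right side becomes at least $q(J-C\log n)$. By Lemma 3(a), up to the error terms, the sum on the left becomes at most the expected number of late new jobs. Likewise the first term becomes $n^{-3}$ times the probability that
$$1\le N\le n^2\quad\text{and}\quad Y+\xi_0>t.$$

If this event occurs, an old job is late. Moreover $Y+\xi_0$ is at most $Z$ plus the sizes of the new jobs, so the last job to arrive before the block is high. Different blocks with $N\ge1$ give different such jobs. By Lemma 4, the first terms of all blocks together contribute at most $n^{-3}(Cn^2L_A(t)+e^{-\theta t})$. Summing over the eligible blocks proves (6). ∎

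We can now state the main result.

**Theorem 1.** *Assume finitely many types and class-I job sizes with densities. Then $\Gamma=\lim_n\Gamma_n$ exists, $|\Gamma_n-\Gamma|\le C\log n/n$, and*
$$\lim_{t\to\infty}\ \inf_{A\in\mathcal C}\frac{P[R_A>t]}{P[R_{FCFS}>t]}=\Gamma.$$
*For $A=$ Metronome$(t,n)$, the limit superior of this ratio is at most $\Gamma+C\log n/n$.*

*Proof.* Let $\Gamma^-$ and $\Gamma^+$ be the limit inferior and limit superior of the infimum. Since $\hat E[N]\ge cn$, every rule satisfies
$$J-C\log n\ge(\Gamma_n-C\log n/n)\,\hat E[N].$$
Combine this with (5), (6) and Lemma 5, and recall that $e^{\theta t}L_{FCFS}(t)$ has a positive limit. We obtain
$$\Gamma_n-C\log n/n\le\Gamma^-\le\Gamma^+\le\Gamma_n+C/n$$
for every $n\ge2$. Hence $\Gamma^-=\Gamma^+=\lim_n\Gamma_n$, with the stated error. The last claim follows from Lemma 5. ∎

**Corollary 1.** *Under the same assumptions, no algorithm in $\mathcal C$ has an ATIR above $1-\Gamma$. Every unbounded set of thresholds contains a sequence $t_j\to\infty$ along which a single algorithm $A\in\mathcal C$ satisfies $P[R_A>t_j]/P[R_{FCFS}>t_j]\to\Gamma$.*

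*Proof.* The first claim is immediate. For the second, note that Metronome$(t_j,j)$ permutes only the first $K_j=\lfloor t_j/\Delta+t_j^{3/4}\rfloor+j^2$ jobs. Put $K_1=0$, and for $j\ge2$ let $A$ follow Metronome$(t_j,j)$ during services $K_{j-1}+1,\dots,K_j$.

Given $K_{j-1}$, the first $K_{j-1}$ jobs are late at threshold $t_j$ with probability $o(e^{-\theta t_j})$. On the event used in Section EC.2, they are finished before the relevant block starts. So the proof of Lemma 5 applies when $t_j$ is large enough.

The later stages act only in busy periods with more than $t_{j+1}/(2\Delta)$ jobs. These contribute at most $e^{-\theta t_j}/j$ to $L_A(t_j)$ when $t_{j+1}$ is large enough. Choosing the $t_j$ recursively proves the claim. ∎

## 5. Phase-Type Job Sizes

In this section we evaluate $\Gamma$. Suppose that for some $\mu$, every job consists of a random number of independent exponential stages with rate $\mu$. The number of stages is at least one, and its distribution depends on the type. By uniformization, this holds for phase-type sizes whenever $\mu$ is at least the rate of every phase. Necessarily $\mu>\theta$.

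Define
$$\Lambda=\lambda+\mu,\qquad z=\frac{\Lambda}{\Lambda-\theta},\qquad \delta_i=\frac{\log(\kappa_i/\kappa_1)}{\log z},\qquad \omega_i=\lambda p_i(m_i-1),$$
and
$$\Gamma(\mu)=\sum_{i=1}^d\frac{p_im_i}{m}\prod_{\ell\ge1}\Big(1+\sum_{j:\,\delta_j<\delta_i-\ell}\frac{\omega_j}{\Lambda-\theta}\Big)\Big(1-\sum_{j:\,\delta_j>\delta_i+\ell}\frac{\omega_j}{\Lambda}\Big). \tag{9}$$
Only finitely many factors differ from one.

**Theorem 2.** *For such class-I job sizes, $\Gamma\ge\Gamma(\mu)$. If one type is exponential with rate $\mu$, then $\Gamma=\Gamma(\mu)$. In particular, if all types are exponential, then $\Gamma=\Gamma(\mu)$ with $\mu$ the largest service rate.*

*Proof.* Call each arrival and each end of a stage a *slot*. Let $\sigma$ be the last slot of the block and $s_k$ the slot of arrival $k$.

Suppose the slot sequence is revealed before the new jobs are sorted. Given this sequence, the times between slots are independent and exponential with rate $\Lambda$. The weights thus become $w_k'=z^{\sigma-s_k}$, and $w_k=E[w_k'\mid\text{record}]$.

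Let $J'$ be the value of $J$ with these weights. Extra information cannot increase the expected minimal cost, so $J\ge J'$. Equality holds for a rule that serves only a type that is exponential with rate $\mu$, since every slot is then visible. It therefore suffices to prove that, uniformly over $n$ and all rules,
$$J'=\Gamma(\mu)\hat E[N]+O(1). \tag{10}$$

The new index order sorts a type-$i$ job by increasing $s_k+\delta_i$. We break ties by order of arrival. Put $D_s=\prod_{j\preceq k}m(j)/\prod_{j\le k}m(j)$ if $s=s_k$, and $D_s=0$ if slot $s$ is not an arrival. Then $D_s$ is bounded and depends only on the slots within distance $h=\lceil\delta_d\rceil$ of $s$. The change of measure behind (4) gives
$$J'=\sum_{s\ge1}E^{(s)}[D_s;\ \sigma\ge s],$$
where $P^{(s)}$ tilts all services and the arrivals up to slot $s$.

Tilted stages have rate $\mu-\theta$. So the slots are independent under $P^{(s)}$. A slot up to $s$ is a type-$j$ arrival with probability $\lambda p_jm_j/\Lambda$, as under $\hat P$. A later slot is one with probability $\lambda p_j/(\Lambda-\theta)$.

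Extend the slot sequence indefinitely in both directions with these probabilities. Compute $D_s$ from the extended sequence, and replace $\{\sigma\ge s\}$ by $\{\sigma\ge s-h\}$. This matters only if $s\le h$ or $|\sigma-s|\le h$. The latter event is decided by slot $s+h$, so its probability is at most $C\hat P[|\sigma-s|\le h]$. The total change is therefore $O(1)$.

Now $D_s$ is independent of $\{\sigma\ge s-h\}$. Given that slot $s$ is a type-$i$ arrival, slots $s+\ell$ and $s-\ell$ contribute the two factors in (9). Hence $E^{(s)}[D_s]=\Gamma(\mu)(\lambda+\theta)/\Lambda$. Wald's identity gives $\hat E[N]=\hat E[\sigma](\lambda+\theta)/\Lambda$, and (10) follows. ∎

For two types, (9) reduces to
$$\Gamma(\mu)=\Big(1-\frac{\omega_2}{\Lambda}\Big)^M\,\frac{p_1m_1+p_2m_2z^M}{m},\qquad M=\lfloor\delta_2\rfloor.$$
Formally setting $\mu=\theta$ gives $z=m$ and recovers the optimal $M$ and the ATIR of Charlet and Van Houdt (2024). In the equality case of Theorem 2, Metronome therefore has a simple form. It serves the fast exponential type, and sorts the arrivals as Nudge\*$(M)$ would, with a counter that also advances at each departure.

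The table compares the improvement ratios for exponential sizes with means $1/2$ and $2$ and $p_1=2/3$. Its last column is the type-based $\gamma$-Boost algorithm, which uses arrival times.

| $\lambda$ | ATIR of optimal Nudge\*$(M)$ | $1-\Gamma$ | ATIR of $\gamma$-Boost |
|---|---|---|---|
| 0.3 | 0.076 | 0.122 | 0.134 |
| 0.5 | 0.127 | 0.162 | 0.173 |
| 0.7 | 0.168 | 0.186 | 0.194 |

## 6. Dependence on the Threshold

In this section we show that tuning to $t$ can be unavoidable. Timing the arrivals well uses up fast jobs, and there may be too few of them to do so for all thresholds at once. Call $A$ *strongly tail optimal within* $\mathcal C$ if $\limsup_tP[R_A>t]/P[R_{A'}>t]\le1$ for every $A'\in\mathcal C$.

**Theorem 3.** *Let the sizes be exponential with rates $\mu_1>\mu_2\ge\dots\ge\mu_d$, and suppose that*
$$\frac{\mu_1}{\mu_d}>\frac{\lambda+\mu_1}{\lambda+\mu_1-\theta}\qquad\text{and}\qquad\hat\rho_1:=\frac{\lambda p_1\mu_1}{(\mu_1-\theta)^2}<1.$$
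*Then there is a $c>0$ such that every $A\in\mathcal C$ satisfies*
$$\limsup_{t\to\infty}\frac{P[R_A>t]}{P[R_{FCFS}>t]}\ge\Gamma+c.$$
*Hence no algorithm in $\mathcal C$ is strongly tail optimal within $\mathcal C$.*

Both conditions hold in all three rows of the table.

*Proof.* We use the notation of Section 5 with $\mu=\mu_1$. Since $\kappa_i=\theta/\mu_i$, the first condition says that $\delta_d>1$. Call a service *slow* if it is not of type 1, and let $N^{sl}$ count the arrivals during the slow services of a block. We first show that
$$J\ge J'+c\,\hat E[N^{sl}]. \tag{11}$$

Let $\preceq$ be the index order based on the record. Define $H_y'$ and $\Pi'(y)$ from the revealed indices $w_k'/\kappa(k)$, and let $\rho(y)\ge0$ be the slack in (2) for $\preceq$ and $H_y'$. Then
$$J-J'=E\Big[B\int_0^\infty\rho(y)\,dy\Big].$$
If a job outside $H_y'$ precedes a member of $H_y'$, it precedes the last member. In that case $\rho(y)\ge\kappa_1(m_1-1)\Pi'(y)$.

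Call job $k$ *marked* if it has type $d$, arrives during a slow service, and the next event in the record is a type-1 arrival. Let $G$ be the number of unobserved slots between these two arrivals. Job $k+1$ has the strictly higher revealed index if $G=0$, and job $k$ does if $G=h$. For one of these two values, determined by the record, $\preceq$ orders the pair wrongly.

Suppose $G$ takes that value. Then the bound on $\rho(y)$ applies between the two revealed indices. This interval has length at least $cw_k'$ and lies within a bounded factor of $w_k'$. The $w_j'$ are distinct powers of $z$ and decrease in $j$. It follows that each $y$ lies in a bounded number of such intervals. It also follows that, on the interval, $H_y'$ contains all but a bounded number of the jobs $j\le k$, so $\Pi'(y)\ge c\prod_{j\le k}m(j)$.

Given the record, the numbers of unobserved slots between successive events are independent and geometric, with ratio $(\mu_1-\mu_i)/\Lambda$ during a type-$i$ service. Hence $E[w_k';\,G=g\mid\text{record}]\ge cw_k$ for $g\in\{0,h\}$. By (4),
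$$J-J'\ge c\sum_kP_k[k\text{ is marked}].$$
Under $P_k$, a job $k$ that arrives during a slow service is marked with probability at least $c$. Since $P_k$ agrees with $\hat P$ up to that arrival, this proves (11).

Let $L^{sl}(t)$ be the expected number of jobs in a busy period that have $V_k>t$ and arrive during a slow service of $A$. Insert (10) and (11) in (6), and use (5) and Lemmas 2 and 3(b). This gives
$$(1+C/n)L_A(t)\ge(\Gamma-C\log n/n)L_{FCFS}(t)+cL^{sl}(t)-o(e^{-\theta t}). \tag{12}$$

By (1), $\int_0^xe^{\theta t}L^{sl}(t)\,dt$ is at least $me^{-\theta}$ times the tilted mean number of jobs in the busy period that arrive during a slow service and have $1\le V_k\le x$.

Under $\hat P$ the busy period is infinite with a probability $\pi>0$ that does not depend on $A$. Type-1 work arrives at rate $\hat\rho_1$. On this event, the fraction of time spent on slow services therefore has limit inferior at least $1-\hat\rho_1$. As Poisson arrivals see time averages, so does the fraction of arrivals that occur during slow services. Since $V_k/k\to\Delta$, Fatou's lemma yields
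$$\limsup_{t\to\infty}e^{\theta t}L^{sl}(t)\ge me^{-\theta}\pi(1-\hat\rho_1)/\Delta>0.$$

Letting $n\to\infty$ in (12) proves the first claim. For the second, apply Corollary 1 to the unbounded set of thresholds at which the ratio of $A$ exceeds $\Gamma+c/2$. ∎

## 7. Conclusions and Future Work

For finitely many types and class-I sizes with densities, we determined the asymptotically smallest probability of exceeding a given threshold over all non-preemptive, work conserving algorithms without a clock. The optimum is approached by serving older jobs whose departures time the new arrivals, and then sorting these arrivals by an index. It has a closed form when the sizes are phase-type and one type is exponential and at least as fast as every phase.

We did not determine the largest ATIR of one fixed algorithm in $\mathcal C$. It lies between the ATIR of $\gamma$-CounterBoost and $1-\Gamma$, and under the conditions of Theorem 3 it is strictly below $1-\Gamma$. Other open directions are preemption at arrival instants and sizes without densities, for which departures may act as an exact clock.

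## E-companion

### EC.1. Proof of Lemma 1

Under $\hat P$ each service contains an arrival with conditional probability at least $c$, so $\hat E[N]\ge cn$.

Under every $P_k$ the arrival rate is at most $\lambda+\theta$ and the service times have exponential moments. Hence $P_k[N\ge j]\le C^ne^{-cj}$. By (4), the first expectation equals $\sum_kP_k[N\ge k,\,N>n^2]$, which is bounded in $n$.

Apply (2) with the arrival order. The second expectation is then at most
$$\sum_kE\Big[Bw_k\prod_{j\le k}m(j)\cdot\min\Big(1,\frac{n^3w_k}{\kappa_1w_0}\Big);\,N\ge k\Big].$$
Each term is at most one by (4). The Cauchy–Schwarz inequality gives $w_k^2/w_0\le E[e^{\theta(T-2b_k)}\mid\text{record}]$. Changing the measure to $P_k$, the $k$-th term is thus also at most
$$\frac{n^3}{\kappa_1}\hat E[e^{-\theta b_k}]=\frac{n^3}{\kappa_1}\Big(\frac{\lambda+\theta}{\lambda+2\theta}\Big)^k.$$
Summing the smaller of the two bounds gives $O(\log n)$. ∎

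### EC.2. Proof of Lemma 2

By (1), $P[V_k>t]\le me^{-\theta t}\hat E[e^{u(V_k-t)}]$ for $u>-\theta$. For small $|u|$ the last expectation is at most $C\exp(u\Delta(k-k^*)+Cu^2k)$. Taking $u=\pm t^{-1/2}$ gives, for large $t$,
$$P[V_k>t]\le Ce^{-\theta t}\exp\big(-\Delta|k-k^*|/(2\sqrt t)\big).$$
So the jobs with $|k-k^*|>t^{3/4}/2$ contribute $o(e^{-\theta t})$.

For each remaining $k$, consider the following conditions on the input:

1. $X_j\le t^{1/16}$ for all $j\le k$;
2. $a_k-a_{k-\lceil\sqrt t\rceil}\ge t^{1/4}$;
3. $X_1+\dots+X_{\lfloor\beta k^*\rfloor}>a_k$;
4. the reserve work of each type exceeds $a_k-a_{\lfloor k^*-t^{3/4}\rfloor}+t^{1/4}$.

By Chernoff bounds and the choice of $\beta$, one of them fails with tilted probability $O(e^{-t^c})$, uniformly in $k$. By (1), such failures contribute $o(e^{-\theta t})$.

Suppose that all four hold, $V_k>t$, and job $k$ belongs to the busy period. By conditions 1 and 2, the block in progress at $a_k$ started after arrival $k-\lceil\sqrt t\rceil$. The workload at its start was at least $t-\lceil\sqrt t\rceil t^{1/16}\ge t/2$, so at least $t^{7/8}$ jobs were present. The block is therefore eligible.

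Under Metronome, condition 3 implies that up to time $a_k$ reserve jobs are served only in active blocks. By conditions 1 and 4, at least $n$ of each type remain. So the block is active.

Finally, under Metronome a job $k\le\beta k^*+t^{7/8}$ has response time at most $V_k$ plus the sizes of the later reserve jobs. For a small fixed $u>0$, Markov's inequality with exponent $\theta+u$ bounds its probability of being late by
$$\exp\big(-(\theta+u)t+(u\Delta+Cu^2)k+Ct^{7/8}\big)\le e^{-\theta t-ct},$$
because $\beta<1$. There are $O(t)$ such jobs. ∎

### EC.3. Proof of Lemma 3

*A smoothing estimate.* Let $\Sigma$ be a sum of $r$ independent variables with density proportional to $e^{-\lambda x}f_i(x)$. Put $\chi(v)=e^{\theta v}P[\Sigma>v]/E[e^{\theta\Sigma}]$, which lies in $[0,1]$. We claim that
$$|\chi(v+u)-\chi(v)|\le C\,\frac{1+|u|}{1+r}\qquad\text{for all }u,v. \tag{13}$$

After tilting each term by $e^{\theta x}$, $\chi(v)$ is the mean of $e^{-\theta(\Sigma-v)}1(\Sigma>v)$. Write the tilted density as a mixture in which a bounded density has positive weight. Its characteristic function $\varphi$ is square integrable and satisfies $|\varphi(s)|\le e^{-c\min(s^2,1)}$.

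Except with probability $O(e^{-cr})$, the number $r_0$ of terms drawn from this component is at least $\max(2,cr)$. Given which terms these are, Fourier inversion bounds the difference in (13) by
$$\frac{|u|}{2\pi}\int\frac{|s|}{\sqrt{\theta^2+s^2}}\,|\varphi(s)|^{r_0}\,ds\le\frac{C|u|}{r_0}.$$
This proves (13).

*Sizes that the algorithm cannot see.* We work given $\mathcal H$. The longest list has $N^*\ge t^{7/8}/d$ entries. Among its entries $n+1,\dots,\lfloor N^*/2\rfloor$, take those without arrivals. Let $r$ be their number and $\Sigma$ their total size.

Let $\mathcal G$ contain all entries, and the sizes and arrival patterns of all later jobs, except for these $r$ sizes. Given $\mathcal G$, the sum $\Sigma$ is as in (13). The whole record of the busy period, and thus the order of service, is $\mathcal G$-measurable.

For $\mathcal G$-measurable $\xi$, (13) with $v=t-(Y-\Sigma)$ and $u=-\xi$ gives
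$$\big|P[Y+\xi>t\mid\mathcal G]-e^{\theta\xi}P[Y>t\mid\mathcal G]\big|\le C(1+|\xi|)e^{\theta\xi}\,e^{-\theta t}\,\frac{E[e^{\theta Y}\mid\mathcal G]}{1+r}. \tag{14}$$
When the entries are tilted by $e^{\theta Y}$, $r$ is binomial with a fixed positive success probability. Hence
$$E[e^{\theta Y}/(1+r)]\le Ct^{-7/8}E[e^{\theta Y}]. \tag{15}$$

Let $U$ be the total size of the shallow entries and the new jobs. These sizes and everything that happens in the block are independent of the deep entries.

*Part (a).* We have $\xi_k\le U$, so $(1+|\xi_k|)e^{\theta\xi_k}\le C(1+U)e^{\theta U}$. On $\{N\le n^2\}$ this has expectation at most $C_n$.

If the job in question is served after the first $\lfloor N^*/2\rfloor$ entries of the longest list, then $\xi_k$ does not involve $\Sigma$ and is $\mathcal G$-measurable. On this $\mathcal G$-measurable event, (14) and (15) give the stated error.

Otherwise the second half of that list is served after the job. Both $1(Y+\xi_k>t)$ and $e^{\theta\xi_k}1(Y>t)$ are at most $e^{\theta(Y+\xi_k-t)}$. This case therefore contributes at most $C_nm_1^{-N^*/2}e^{-\theta t}E[e^{\theta Y}]$.

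Finally, given the record of the block, $T-b_k$ is independent of $(Y,e_k)$. So $e^{\theta(T-b_k)}$ may be replaced by $w_k$.

*Part (b).* Here $\xi=V_k-Y=(Z-Y)+X_1+\dots+X_k-b_k$ lies in $[0,U]$ and is independent of the deep entries. Moreover $e^{\theta\xi}/M_0$ is the density that tilts the shallow sizes and the input up to the $k$-th arrival. This gives the formula $q\hat P[D_k]$. It also gives
$$\sum_kE[(1+V_k-Y)e^{\theta(V_k-Y)};\,N\ge k]\le M_0\hat E[N(1+U)]\le C_n,$$
so (14) and (15) again bound the error.

*Total error.* By (1), the expected sum of $e^{\theta Z}$ over the eligible blocks is $m$ times their tilted mean number. Each service contains an arrival with conditional probability at least $c$, so this mean is $O(t^{3/4})$. The total error is therefore at most $C_nt^{-1/8}e^{-\theta t}$. ∎

### EC.4. Proof of Lemma 4

Put $W_k=V_k+X_{k+1}+\dots+X_{k+n^2}$. For a job in steady state we have $P[W_k>v]\le m^{n^2+1}e^{-\theta v}$, and hence
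$$E[e^{\theta(W_k-t)/2};\,W_k>t]\le2m^{n^2+1}e^{-\theta t}.$$

If jobs $k$ and $k+\ell$ lie in the same busy period, then $W_{k+\ell}-W_k$ is a sum of $\ell$ sizes minus $\ell$ interarrival times, all independent of $W_k$. By strict convexity, $\varrho=E[e^{\theta X/2}]\lambda/(\lambda+\theta/2)<1$. So the probability that the two jobs lie in one busy period and are both high is at most $2m^{n^2+1}\varrho^\ell e^{-\theta t}$.

Sum this over $\ell>\ell_0=\lceil Cn^2\rceil$, with $C$ large, and multiply by the mean number $1/(1-\lambda)$ of jobs in a busy period. It follows that the expected number of high jobs more than $\ell_0$ positions before the last high job is at most $e^{-\theta t}$.

There are at most $\ell_0+1$ other high jobs, and some job is late with probability at most $L_A(t)$. This proves the lemma. ∎
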